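# The Limits of Perturbed Prices under Correlated Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much welfare is lost when a planner allocates limited inventory to $T$ sequential buyers through posted menus instead of observing their types. For i.i.d. types in packing and matching, Kerimov and Qian (2026) obtain constant regret from item prices and a vanishing payment adjustment on lotteries. We determine how far this principle extends when types follow an arbitrary known joint law. Values lie in $[0,1]$, each buyer pays on departure, and the number of types may grow with $T$.

Constant regret does not survive. We construct one-resource instances in which a type-observing policy has regret at most $1$, while every menu mechanism, with adjustments of any size, has regret $\Omega(\log T/\log\log T)$. More generally, if type-observing regret is at most $R\in[1,T]$, the worst-case additional regret has exact order
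$$\frac{L}{\ln(1+\sqrt{L/R})},\qquad L=\ln(eT/R).$$
One item-price vector per period and an arbitrarily small total adjustment attain this order, provided that every bundle is initially in stock. The constant depends only on the set of bundles. The lotteries are essential: without them, regret can be linear on a four-type instance in which a type-observing policy has no regret.

## 1 Introduction

A planner who sells limited inventory over time learns two things from a buyer's type. She learns what serving this buyer is worth, and she may learn something about the buyers who will follow. Under independent arrivals with a known distribution, only the first kind of information exists. Under correlated arrivals, the opportunity cost of a sale depends on the private type of the buyer who is about to choose.

Kerimov and Qian (2026) call the difference between type-observing policies and posted prices the *implementability gap*. Their Perturbed Posted Price mechanism (`PPP`) posts item prices and a small rebate that depends on the lottery the buyer selects. It has constant regret for online packing and matching with finitely many i.i.d. types. They list independence among the assumptions behind this guarantee and ask whether the principle carries over to unknown or non-stationary demand.

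We keep their mechanisms and their benchmark, and we allow any joint law of types. We find the worst-case gap up to a constant factor.

### 1.1 The implementability gap without independence

Regret is measured against the best allocation in hindsight. Under a general law, even a type-observing policy may have large regret, so we write $R^*$ for the least regret of such a policy. The gap is the additional regret that a mechanism must incur because types are private.

With i.i.d. types in packing, this gap is bounded even without lotteries (Example 2). Correlation creates two new obstacles. A menu cannot serve a low-value buyer more often than a high-value one, and a buyer who declines to purchase reveals little about her type. Perturbed prices remove the second obstacle. No menu removes the first.

### 1.2 Why every menu fails: informative buyers

Consider one unit and two buyers. The first has value $1/4$ or $3/4$ with equal probability. The second has value $0$ in the former case and $1$ in the latter. A type-observing policy serves the first buyer exactly when her value is low. It earns $5/8$ and has no regret. Under any menu, the high type buys with at least the probability of the low type, so welfare is at most $1/2$. This failure of implementability is due to Gershkov and Moldovanu (2009).

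The loss in this example occurs once, because the first buyer resolves all uncertainty. Repeating it seems to require that uncertainty persist, which would also hurt the type-observing policy. This leads to our question:

> *How large can the implementability gap be when a type-observing policy has small regret?*

### 1.3 Lower bounds and contributions

For $1\le R\le T$, define
$$L\triangleq\ln\frac{eT}{R},\qquad \Gamma(R,T)\triangleq\frac{L}{\ln\big(1+\sqrt{L/R}\big)}. \tag{1}$$
This quantity has order $L/\ln(eL/R)$ when $R\le L$ and order $\sqrt{RL}$ when $R\ge L$. In particular, it has order $\log T/\log\log T$ at $R=1$ and order $\sqrt T$ at $R=T$.

Our main lower bound (Theorem 1) gives a one-resource instance with $R^*\le R$ on which every generalized posted-price mechanism has regret at least $R^*+\Gamma(R,T)/640$. The instance depends on $T$ and has $O(\Gamma(R,T))$ types. Its shadow price is a martingale on a geometric ladder. On average, each rung costs every mechanism a constant, while a suitable type-observing policy loses very little.

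Our second lower bound (Theorem 2) concerns the lotteries themselves. If every nonzero probability that buyers select is at least $\rho$, regret can be $\Omega(\rho T)$ with four types and $R^*=0$. This covers ordinary prices and the half-probability lotteries of `PPP`.

We then show that Theorem 1 is tight (Theorem 3). For arbitrary bounded valuations over a fixed set of bundles, each initially in stock, item prices with an arbitrarily small total adjustment have regret $R^*+O(\Gamma(R,T))$ whenever $R^*\le R$. The constant does not depend on the law, the types, or the inventory. In the worst case, therefore, vanishing perturbations are as effective as unrestricted menus, up to a constant factor in the gap. A minimax argument gives a version that needs no prior (Corollary 1). These are existence results, and we make no claim of computational efficiency.

### 1.4 Other related work

**Constant regret and bid prices.** Arlotto and Gurvich (2019), Bumpensanti and Wang (2020), and Vera and Banerjee (2021) obtain constant regret with observed types. The last paper also covers certain time-dependent and Markovian arrivals. Talluri and van Ryzin (1998) show that bid prices are asymptotically, but not exactly, optimal.

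The closest work on general dependence is by Akan and Ata (2009) and Ata and Akan (2015). They identify optimal shadow prices as martingales, and the latter paper bounds the loss of a predictable perturbed bid-price control in terms of the variation of demand. Jiang (2023) gives multiplicative guarantees under Markovian arrivals. These papers treat past demand as observed. We treat it as private, bound the loss in terms of $R^*$, and prove a matching lower bound.

**Learning and implementation.** Gershkov and Moldovanu (2009, 2012) show that learning from current buyers can make the efficient dynamic policy non-implementable, and they study second-best policies. Theorems 1 and 3 quantify the cumulative cost of this effect. Our lower bound reduces to the variation of a bounded martingale, whose unconstrained maximum has order $\sqrt T$ (Mertens and Zamir 1977). The requirement $R^*\le R$ produces the different rate (1).

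**Ingredients of the mechanism.** Strictly curved payment rules elicit private information, as in proper scoring rules (Savage 1971). Zuo (2026) and Dai et al. (2026) study the advantage of menus over posted prices in dynamic pricing. Prices that reproduce an algorithm's expected allocation appear in Bayesian reductions for independent types (Bei and Huang 2011, Hartline et al. 2011). Banihashem et al. (2024) convert prophet-inequality algorithms into posted-price mechanisms. Our analysis also adapts exponential drift bounds (Hajek 1982) and entropy arguments from Bayesian learning (Russo and Van Roy 2016, Bubeck and Sellke 2020).

**Notation.** We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $x^-=\max\{-x,0\}$. For vectors, these operations are componentwise.

## 2 Model

We use the model of Kerimov and Qian (2026) with a general arrival law. Time runs forward, from $1$ to $T$.

### 2.1 Model primitives

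**Resources and bundles.** There are $m$ resources with initial inventory $\mathbf b\in\mathbb Z_+^m$. The inventory at the start of period $t$ is $\mathbf b_t$. Each bundle $S$ in a finite set $\mathcal S$ consumes $\mathbf a_S\in\mathbb Z_+^m$. The set contains the null bundle $\emptyset$ and at least one other bundle, and only $\emptyset$ consumes nothing. Put
$$N\triangleq|\mathcal S|,\qquad d\triangleq\max_S\|\mathbf a_S\|_1,\qquad \bar a_i\triangleq\max_S a_{i,S}.$$
In a *one-resource instance*, $m=1$ and the only non-null bundle is a single unit.

**Buyers.** A type is a valuation $v:\mathcal S\to[0,1]\cup\{-\infty\}$ with $v(\emptyset)=0$. A bundle of finite value is *acceptable*. The sequence $\omega=(v_1,\dots,v_T)$ has a known law $P$ on $\Theta^T$, where $\Theta$ is a finite set of types. No independence is assumed. Each buyer appears once, is risk neutral, and has quasilinear utility.

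### 2.2 Generalized posted-price mechanisms

**Definition 1** (Kerimov and Qian 2026)**.** In period $t$, a *generalized posted-price mechanism* posts prices $\boldsymbol\lambda_t\in\mathbb R_+^m$ and an adjustment $y_t$ on lotteries over the bundles in stock. The buyer selects a lottery $\boldsymbol\sigma$ that maximizes
$$\sum_S\sigma_S\big(v_t(S)-\boldsymbol\lambda_t^\top\mathbf a_S\big)+y_t(\boldsymbol\sigma).$$
A bundle $S_t\sim\boldsymbol\sigma$ is allocated, and the buyer's payment is settled.

The menu may depend on past menus, lotteries, and allocations, and on an independent random seed. We require that best responses exist. A buyer may break ties using her type, the public history, and independent randomness.

A *perturbed-price mechanism with budget $\epsilon$* uses a single adjustment $y$ in all periods, with $0\le y\le\epsilon/T$. A mechanism, together with its tie-breaking rule, is *$\rho$-coarse* if every nonzero coordinate of every selected lottery is at least $\rho$.

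In a one-resource instance, we identify a type with its value and a lottery with its purchase probability. If values $v<v'$ select probabilities $\delta,\delta'$ from the same menu, adding their two optimality inequalities gives $(v'-v)(\delta'-\delta)\ge0$. Thus
$$v<v'\quad\Longrightarrow\quad\delta\le\delta'. \tag{2}$$

### 2.3 Optimality criterion

Let $\mathrm{SW}^{\mathrm{FB}}(\omega)$ be the largest welfare of a feasible allocation for $\omega$. The regret of a mechanism or policy is
$$\mathrm{Reg}\triangleq\mathbb E\Big[\mathrm{SW}^{\mathrm{FB}}(\omega)-\sum_{t=1}^T v_t(S_t)\Big].$$
A *type-observing policy* selects an acceptable bundle in stock after seeing $v_1,\dots,v_t$. We denote the least regret of such a policy by $R^*$. By backward induction, a deterministic policy attains it.

### 2.4 Examples

**Example 1** (Deterministic menus)**.** Item prices and bundle prices are $1$-coarse when buyers select bundles rather than lotteries. This remains true if the prices are random and adaptive.

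**Example 2** (`PPP`)**.** Under the packing adjustment of Kerimov and Qian (2026), a buyer always has a best response in $\{0,1/2,1\}$. If ties are resolved within this set, the mechanism is $1/2$-coarse for every pricing rule.

In their i.i.d. packing model, the adjustment can in fact be omitted. Their Lemma 2 needs only that a buyer who may purchase has surplus above $-\epsilon/T$, and that one who may decline has surplus below $\epsilon/T$. Both statements hold when $y\equiv0$, and the rest of their proof is unchanged.

## 3 Lower Bounds for One Resource

### 3.1 Intuition from a martingale of shadow prices

We build a market in which a unit of inventory can be priced at $1/2+M_t$ for a martingale $M$. Buyer $t$ has value very close to $1/2+M_{t-1}$, and her exact value reveals the next step of $M$. She should be served when that step is downward. By (2), no menu can favor downward steps, so a mechanism loses an amount proportional to the total variation of $M$.

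A policy that serves exactly the downward steps pays much less. Up to a negligible error, its regret is at most the sum of $|M_{t-1}|$ over the steps that move away from zero. We therefore want outward steps that are long compared with the distance already traveled.

### 3.2 The ladder instance

Fix an integer $k\ge1$ and a number $\eta>0$. Choose levels $0=x_0<x_1<\dots<x_k=1/2$ whose gaps $\Delta_j\triangleq x_j-x_{j-1}$ satisfy $\Delta_j=\Delta_1(1+\eta)^{j-1}$. Since the gaps form an increasing geometric sequence with sum $1/2$,
$$\Delta_1\ge\frac1{2k(1+\eta)^{k-1}},\qquad x_{j-1}\le\frac{\Delta_j}{\eta},\qquad x_j\le\frac j{2k}. \tag{3}$$
Let $M$ be the martingale on $\{\pm x_j\}$ that starts at $0$ and moves to an adjacent level in every period, until it is absorbed at $\pm1/2$ at time $\tau$. Write $I_t\triangleq M_t-M_{t-1}$.

Set $\ell\triangleq\lfloor T/2\rfloor$, and let the inventory be $\ell$. For $t\le\ell$, define
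$$v_t\triangleq\begin{cases}\frac12+M_{t-1}+I_t/T,&t\le\tau,\\ 0,&t>\tau,\end{cases}\qquad X_t^*\triangleq\mathbb 1\{I_t<0\}.$$
The next $\ell-\sum_{t\le\ell}X_t^*$ buyers have value $1$, and all remaining buyers have value $0$. All values lie in $[0,1]$, and there are at most $4k$ types.

**Theorem 1** (Lower bound for all menus)**.** *Let $T\ge8$ and $1\le R\le T$. There is a one-resource instance with at most $4+\Gamma(R,T)$ types and $R^*\le R$ on which every generalized posted-price mechanism, under every tie-breaking rule, satisfies*
$$\mathrm{Reg}\ge R^*+\frac{\Gamma(R,T)}{640}.$$
*This holds even if the planner is told each buyer's type after that buyer departs.*

### 3.3 Analysis

Let $n_j$ be the expected number of periods $t\le\ell$ in which $|M|$ moves from $x_{j-1}$ to $x_j$. The first lemma compares the length of these outward steps with their starting points.

**Lemma 1** (Crossings of the ladder)**.** *Suppose that*
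$$4k^2(1+\eta)^{k-1}\le\ell. \tag{4}$$
*Then $\sum_jn_j\Delta_j\ge k/8$ and $\sum_jn_jx_{j-1}\le k/(2\eta)$.*

*Proof of Lemma 1.* Consider the process $(|M_t|-x_{j-1})^+$. From a state with $|M_{t-1}|\ge x_j$, its increment is $I_t$ times the sign of $M_{t-1}$, which has mean zero. From any other state, its increment is $\Delta_j$ if $|M|$ moves from $x_{j-1}$ to $x_j$, and zero otherwise. Hence
$$n_j\Delta_j=\mathbb E(|M_\ell|-x_{j-1})^+\le\tfrac12. \tag{5}$$
Together with (3), this proves the second claim.

Each inward crossing of a gap follows a distinct outward crossing of the same gap. By (3), (4), and (5),
$$\mathbb E\min\{\tau,\ell\}\le2\sum_jn_j\le\frac k{\Delta_1}\le\frac\ell2.$$
Therefore $\mathbb P(\tau\le\ell)\ge1/2$. The identity in (5) now gives
$$\sum_jn_j\Delta_j\ge\frac12\sum_{j=1}^k\Big(\frac12-\frac{j-1}{2k}\Big)\ge\frac k8.\qquad\square$$

A type-observing policy can recover $M_t$ from $v_1,\dots,v_t$. Let $\pi^\circ$ be the policy that serves buyer $t\le\ell$ when $X_t^*=1$ and afterwards serves every buyer of value $1$. It sells exactly $\ell$ units.

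**Proposition 1** (Regret with observed types)**.** *Under (4), $\mathrm{Reg}(\pi^\circ)\le k/(2\eta)+1/2$.*

*Proof of Proposition 1.* Every feasible allocation has welfare at most $\ell/2+\sum_t(v_t-1/2)^+$. The pathwise regret of $\pi^\circ$ is therefore at most
$$\sum_{t\text{ not served}}(v_t-\tfrac12)^++\sum_{t\text{ served}}(v_t-\tfrac12)^-.$$
Only periods $t\le\min\{\tau,\ell\}$ contribute. An upward step contributes at most $M_{t-1}^++1/T$, and a downward step contributes at most $M_{t-1}^-+1/T$. In either case, the first term equals $|M_{t-1}|$ if the step is outward and zero otherwise. The expected total is at most $\sum_jn_jx_{j-1}+\ell/T$, and Lemma 1 applies. $\square$

**Proposition 2** (Loss of an arbitrary menu)**.** *Under (4), every generalized posted-price mechanism has regret at least $\mathrm{Reg}(\pi^\circ)+k/32$, even if past types are disclosed.*

*Proof of Proposition 2.* Let $X_t$ indicate a sale by the mechanism, and put $D\triangleq\sum_{t\le\ell}(X_t-X_t^*)$. After period $\ell$, the mechanism can earn at most $\ell-\sum_{t\le\ell}X_t^*-D^+$. Its welfare minus that of $\pi^\circ$ is thus at most
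$$\sum_{t\le\ell}v_t(X_t-X_t^*)-D^+\le\sum_{t\le\ell}\big(v_t-\tfrac12-M_\ell\big)(X_t-X_t^*),$$
where we used $0\le1/2+M_\ell\le1$.

Arrivals are exogenous, so $M$ remains a martingale when we also condition on the past actions of the planner and the buyers. In expectation, we may therefore replace $M_\ell$ by $M_t$ in the $t$-th term. For $t>\tau$, the resulting term is nonpositive and $I_t=0$. For $t\le\tau$, we have $v_t-1/2-M_t=-(1-1/T)I_t$. The expected welfare difference is consequently at most
$$-\Big(1-\frac1T\Big)\sum_{t\le\ell}\big(\mathbb E[I_tX_t]-\mathbb E[I_tX_t^*]\big).$$

Condition on all past types and actions and on the current menu. An upward step gives the buyer a higher value than a downward step, and $I_t$ has mean zero. By (2), $\mathbb E[I_tX_t]\ge0$. Moreover, $-\mathbb E[I_tX_t^*]=\frac12\mathbb E|I_t|$. Lemma 1 gives $\sum_{t\le\ell}\mathbb E|I_t|\ge k/8$, and $1-1/T\ge1/2$ completes the proof. $\square$

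*Proof of Theorem 1.* Write $\Gamma=\Gamma(R,T)$, and choose
$$k=\max\{1,\lfloor\Gamma/10\rfloor\}\ge\Gamma/20,\qquad\eta=k/R.$$
We verify (4). If $k=1$, it states that $4\le\ell$, which holds. Otherwise $k\le\Gamma/10$. Put $s=\sqrt{L/R}$. The inequality $\ln(1+s)\ge s/(1+s)$ gives $\Gamma\le\sqrt{RL}+L$. It follows that
$$\Gamma^2\le4RL^2,\qquad1+\eta\le1+s+s^2\le(1+s)^2.$$
The second bound implies $(1+\eta)^k\le e^{L/5}$. Since $L^2\le e^{4L/5}$,
$$4k^2(1+\eta)^{k-1}\le0.16\,RL^2e^{L/5}\le0.16\,eT<\tfrac49T\le\ell.$$

Proposition 1 now gives $R^*\le\mathrm{Reg}(\pi^\circ)\le R/2+1/2\le R$. By Proposition 2, every mechanism has regret at least $R^*+k/32\ge R^*+\Gamma/640$. $\square$

### 3.4 Coarse lotteries

Theorem 1 grants the planner free access to past types. The next result shows that, with coarse lotteries, obtaining this information can be far more expensive.

**Theorem 2** (Lower bound for coarse lotteries)**.** *For every $T\ge3$, there is a one-resource instance with four types and $R^*=0$ on which, for every $\rho\in(0,1]$, every $\rho$-coarse mechanism has regret at least $\rho\lfloor T/3\rfloor/6$.*

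*Proof of Theorem 2.* Let the inventory be $\ell=\lfloor T/3\rfloor$. There are three blocks of $\ell$ buyers, and any remaining buyers have value zero. Two scenarios are equally likely.

- In a *boom*, the three blocks have values $1/3$, $2/3$, and $1$.
- In a *bust*, they have values $1/3$, $2/3$, and $0$, except that one uniformly chosen buyer $J$ in the first block has value $0$.

A type-observing policy knows the scenario after the first block. It sells to the third block in a boom and to the second in a bust, so $R^*=0$.

Run the mechanism in both scenarios with the same random seeds, independent of $J$. In the boom run, let $\mathcal T$ be the set of first-block periods with positive purchase probability, and let $s_1,s_2$ be the sales in the first two blocks. Coarseness gives $\mathbb Es_1\ge\rho\,\mathbb E|\mathcal T|$. The regret in this run is at least $(2s_1+s_2)/3$.

If $J\notin\mathcal T$, then (2) forces the buyer of value zero to select probability zero as well. The two public histories then agree through the second block. The bust run has welfare $(s_1+2s_2)/3$, and its regret is at least $(\ell-s_2)/3$ because $s_1+s_2\le\ell$. Since pathwise regret is nonnegative,
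$$\mathrm{Reg}\ge\frac16\,\mathbb E\Big[2s_1+s_2+\Big(1-\frac{|\mathcal T|}{\ell}\Big)(\ell-s_2)\Big]\ge\frac16\,\mathbb E\big[2\rho|\mathcal T|+\ell-|\mathcal T|\big]\ge\frac{\rho\ell}6.\qquad\square$$

## 4 Perturbed Prices Attain the Lower Bound

We return to an arbitrary bundle set. Fix an optimal deterministic type-observing policy, and let $S_t^*$ be its allocation when it runs on its own copy of the inventory. We call it the *reference*. For $\eta>0$, define
$$\Psi(\eta,T)\triangleq\eta+\frac{\ln(2+T\eta^2)}{\ln(1+\eta)},\qquad\gamma\triangleq(1+\eta)^{1/6},\qquad\theta\triangleq\ln\gamma.$$
Note that $\Psi\ge\eta+(\ln2)/\eta\ge1$.

### 4.1 Intuition from market clearing

Suppose the planner knows all past types. She can then post prices at which the next buyer's expected consumption is at most that of the reference, with equality for resources that have a positive price. Utility maximization ensures that expected value is at least that of the reference. However, the two inventories can drift apart by order $\sqrt T$.

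We control the drift by weighting each possible discrepancy by $\gamma$ or $1/\gamma$ in the clearing condition. Stronger weights keep the inventories closer but magnify the regret of the reference. Balancing these two effects yields (1).

### 4.2 The Tracking Posted Price mechanism

Fix $0<\rho\le1/(8dN)$, and put $\alpha\triangleq8d\rho$ and $\beta\triangleq\alpha N\le1$. We use the adjustment
$$y(\boldsymbol\sigma)\triangleq\alpha\Big[\sum_{S\in\mathcal S}\ln\Big(1+\frac{\sigma_S}\rho\Big)-\ln\Big(1+\frac1\rho\Big)\Big]. \tag{6}$$
It is strictly concave, vanishes at deterministic choices, and satisfies $0\le y\le\beta\ln(1+1/\rho)$.

**Lemma 2** (Buyer best response)**.** *Suppose that all bundles are offered at prices $\boldsymbol\lambda\in[0,2]^m$, and write $q_S=v(S)-\boldsymbol\lambda^\top\mathbf a_S$. The best response $\boldsymbol\sigma$ is unique and continuous in $\boldsymbol\lambda$. Moreover:*

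1. *$\sum_S\sigma_S(\max_{S'}q_{S'}-q_S)\le\beta$, where the sum is over acceptable bundles.*
2. *Bundles that use a resource priced at $2$ have total probability at most $\beta$.*
3. *Every acceptable bundle has probability at least $\rho$, and $(\boldsymbol\lambda,\boldsymbol\sigma)$ determines $v$.*

*Proof of Lemma 2.* The buyer maximizes a smooth, strictly concave function over lotteries on acceptable bundles. This gives uniqueness and continuity. There is a multiplier $\nu$ such that
$$q_S+\frac\alpha{\sigma_S+\rho}\le\nu$$
for each acceptable $S$, with equality if $\sigma_S>0$. Averaging under $\boldsymbol\sigma$ gives $\max_Sq_S\le\nu\le\sum_S\sigma_Sq_S+\beta$, which is part 1.

A bundle that uses a resource priced at $2$ has $q_S\le-1$, whereas $q_\emptyset=0$. Part 2 therefore follows from part 1.

Finally, $\nu\le2$ and $q_S\ge-2d$ for acceptable $S$. Hence $\sigma_S+\rho\ge\alpha/(4d)=2\rho$. The support of $\boldsymbol\sigma$ is thus exactly the set of acceptable bundles, and on that set
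$$v(S)=\boldsymbol\lambda^\top\mathbf a_S+\frac\alpha{\sigma_\emptyset+\rho}-\frac\alpha{\sigma_S+\rho}.\qquad\square$$

Call resource $i$ *closed* in period $t$ if $b_{i,t}<2\bar a_i$. Call period $t$ *skipped* if $S_t^*$ uses a closed resource. Define the discrepancies in consumption and value by
$$(\mathbf z_t,w_t)\triangleq\begin{cases}(\mathbf 0,0),&\text{if }t\text{ is skipped},\\ \big(\mathbf a_{S_t}-\mathbf a_{S_t^*},\ v_t(S_t)-v_t(S_t^*)\big),&\text{otherwise}.\end{cases}$$
The vector $\mathbf z_t$ lies in $\mathcal Z\triangleq\{\mathbf a_S-\mathbf a_{S'}:S,S'\in\mathcal S\}$, a set of size at most $N^2$. Let $\mathcal F_t$ be generated by $(v_s,S_s)_{s\le t}$, and write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on it.

For each $\mathbf z\in\mathcal Z$, the mechanism keeps an account that starts at $Q_0(\mathbf z)=0$. Weights and accounts evolve according to
$$c_t(\mathbf z)\triangleq\begin{cases}\gamma,&Q_{t-1}(\mathbf z)>0,\\1/\gamma,&Q_{t-1}(\mathbf z)\le0,\end{cases}\qquad Q_t(\mathbf z)\triangleq Q_{t-1}(\mathbf z)+\mathbb 1\{\mathbf z_t=\mathbf z\}-c_t(\mathbf z)\,\mathbb P_{t-1}(\mathbf z_t=\mathbf z). \tag{7}$$

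**Lemma 3** (Weighted clearing prices)**.** *Suppose that all bundles are offered. Given $\mathcal F_{t-1}$, there are prices $\boldsymbol\lambda_t\in[0,2]^m$, equal to $2$ on closed resources, for which $\boldsymbol\xi_t\triangleq\mathbb E_{t-1}[c_t(\mathbf z_t)\mathbf z_t]$ and $w_t$ satisfy*
$$\|\boldsymbol\xi_t^+\|_1\le\gamma d\beta,\qquad\mathbb E_{t-1}[c_t(\mathbf z_t)w_t]\ge-\gamma\beta. \tag{8}$$

*Proof of Lemma 3.* Fix the prices of closed resources at $2$. By Lemma 2, $\boldsymbol\xi_t$ is continuous in the remaining prices. Brouwer's theorem gives a fixed point of the map that replaces each remaining $\lambda_i$ by the projection of $\lambda_i+\xi_{i,t}$ onto $[0,2]$.

At this point, $\xi_{i,t}>0$ implies $\lambda_i=2$, and $\xi_{i,t}<0$ implies $\lambda_i=0$. Both implications also hold for a closed resource, since there $z_{i,t}\ge0$. Part 2 of Lemma 2 now gives the first inequality in (8).

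The same implications give $\boldsymbol\lambda_t^\top\boldsymbol\xi_t\ge0$. Whether or not the period is skipped,
$$w_t-\boldsymbol\lambda_t^\top\mathbf z_t\ge-\big(\max_Sq_S-q_{S_t}\big).$$
Multiplying by $c_t(\mathbf z_t)\le\gamma$ and using part 1 of Lemma 2 yields
$$\mathbb E_{t-1}[c_t(\mathbf z_t)w_t]\ge\boldsymbol\lambda_t^\top\boldsymbol\xi_t-\gamma\beta\ge-\gamma\beta.\qquad\square$$

**Mechanism 1** (Tracking Posted Price, `TPP`)**.** In each period $t$:

1. Use the types recovered so far to obtain the conditional law of $(v_t,S_t^*)$.
2. Post the prices from Lemma 3 and the adjustment (6).
3. Draw and allocate $S_t$ from the buyer's lottery.
4. Recover $v_t$ by Lemma 2, compute $S_t^*$, and update the accounts by (7).

If some bundle goes out of stock, or if the recovered history has probability zero under $P$, post the price $2$ for every resource from then on.

Every posted menu depends only on the public history, so `TPP` is online and anonymous.

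**Theorem 3** (Matching upper bound)**.** *There is a constant $C$, depending only on $m$, $d$, and $N$, with the following property. Consider any instance with $\mathbf a_S\le\mathbf b$ for all $S$, and any $\eta,\epsilon>0$. For sufficiently small $\rho$, `TPP` is a perturbed-price mechanism with budget $\epsilon$ and*
$$\mathrm{Reg}(\texttt{TPP})\le(1+\eta)R^*+C\,\Psi(\eta,T). \tag{9}$$
*If $R^*\le R$ and $1\le R\le T$, the choice $\eta=\sqrt{L/R}$ gives*
$$\mathrm{Reg}(\texttt{TPP})\le R^*+(3C+1)\,\Gamma(R,T).$$

### 4.3 Analysis

We first analyze an *unconstrained run*, in which steps 1–4 are always followed, all bundles are always offered, and inventories may become negative. Define
$$\mathbf D\triangleq\sum_{t=1}^T(\mathbf z_t-\boldsymbol\xi_t)=\sum_{\mathbf z\in\mathcal Z}Q_T(\mathbf z)\,\mathbf z,$$
where the equality follows from (7).

**Lemma 4** (Size of the accounts)**.** *We have $\mathbb E\|\mathbf D\|_1\le12dN^2\Psi$.*

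*Proof of Lemma 4.* Fix $\mathbf z$ and omit it from the notation. Put $p=\mathbb P_{t-1}(\mathbf z_t=\mathbf z)$ and $X=Q_t-Q_{t-1}$. For every real $s$,
$$\mathbb E_{t-1}e^{sX}\le\exp\big(p(e^s-1-sc_t)\big).$$
Since $\gamma-1\le\theta\gamma$ and $1/\gamma-1\le-\theta/\gamma$, we obtain
$$\mathbb E_{t-1}e^{\theta X}\le e^{p\theta(\gamma-c_t)},\qquad\mathbb E_{t-1}e^{-\theta X}\le e^{p\theta(c_t-1/\gamma)}.$$

Let $\kappa=\theta(\gamma-1/\gamma)$. When $Q_{t-1}>0$, the process $e^{\theta Q}$ does not increase in conditional mean. Otherwise it is at most $1$, and its conditional mean increases by at most $e^\kappa-1$. The same holds for $e^{-\theta Q}$ with the two cases exchanged. Hence
$$\mathbb Ee^{\theta|Q_T|}\le2+2T(e^\kappa-1)\le2e^\kappa(1+T\kappa).$$
We have $\kappa/\theta\le\eta$ and $\kappa\le\eta^2/6$. Jensen's inequality gives
$$\mathbb E|Q_T|\le\eta+\frac{\ln(2+T\eta^2)}\theta\le6\Psi.$$
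Summing over $\mathcal Z$ and using $\|\mathbf z\|_1\le2d$ proves the claim. $\square$

**Lemma 5** (Skipped periods)**.** *On every path, the number $K$ of skipped periods satisfies*
$$K\le(1+d)^m\big(2dm+\|\mathbf D\|_1+\gamma d\beta T\big).$$

*Proof of Lemma 5.* A closed resource stays closed. Let $\tau_i$ be the first period in which $i$ is closed, or $T+1$ if there is none. Relabel the resources so that $\tau_1\le\dots\le\tau_m$. Let $K_i$ count the periods $t\ge\tau_i$ in which $S_t^*$ uses $i$. Then $K\le\sum_iK_i$, and at most $\sum_{j<i}K_j$ periods before $\tau_i$ are skipped.

If $\tau_i=T+1$, then $K_i=0$. Otherwise, feasibility of the reference gives
$$K_i\le b_{i,\tau_i}+\sum_{t<\tau_i}\big(a_{i,S_t}-a_{i,S_t^*}\big)\le2d+\sum_{t<\tau_i}z_{i,t}+d\sum_{j<i}K_j.$$
Since $z_{i,t}\ge0$ for $t\ge\tau_i$,
$$\sum_{t<\tau_i}z_{i,t}\le\sum_{t\le T}z_{i,t}\le|D_i|+\sum_{t\le T}\xi_{i,t}^+.$$
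In both cases,
$$\sum_{j\le i}K_j\le(1+d)\sum_{j<i}K_j+2d+|D_i|+\sum_{t\le T}\xi_{i,t}^+.$$
Iterating over $i$ and applying (8) proves the claim. $\square$

We next value the discrepancies at hindsight prices. These prices are used only in the analysis. Let $\boldsymbol\mu=\boldsymbol\mu(\omega)$ minimize
$$\boldsymbol\mu^\top\mathbf b+\sum_t\max_S\big(v_t(S)-\boldsymbol\mu^\top\mathbf a_S\big) \tag{10}$$
over $\mathbb R_+^m$. We may take $\boldsymbol\mu\in[0,1]^m$, because lowering a larger coordinate to $1$ leaves every maximum unchanged. Define
$$U\triangleq\sum_t\mathbb E(w_t-\boldsymbol\mu^\top\mathbf z_t)^+,\qquad V\triangleq\sum_t\mathbb E(w_t-\boldsymbol\mu^\top\mathbf z_t)^-.$$

**Lemma 6** (Gains over the reference)**.** *We have $U\le R^*+m$.*

*Proof of Lemma 6.* By linear programming duality, the minimum of (10) is the value of the fractional hindsight problem. A basic optimal solution of that problem has at most $T+m$ positive allocation variables, counting those for null bundles. Thus at most $m$ buyers are assigned fractionally. Discarding them shows that the value is at most $\mathrm{SW}^{\mathrm{FB}}(\omega)+m$.

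In every period,
$$(w_t-\boldsymbol\mu^\top\mathbf z_t)^+\le\max_S\big(v_t(S)-\boldsymbol\mu^\top\mathbf a_S\big)-v_t(S_t^*)+\boldsymbol\mu^\top\mathbf a_{S_t^*}.$$
Sum over $t$, use $\sum_t\mathbf a_{S_t^*}\le\mathbf b$, and take expectations. $\square$

The clearing condition cannot be applied directly at $\boldsymbol\mu$, because $\boldsymbol\mu$ is correlated with the current type. Let $\boldsymbol\mu_t'$ be drawn from the law of $\boldsymbol\mu$ given $\mathcal F_{t-1}$, conditionally independently of $(v_t,S_t)$. Define $U'$ and $V'$ as above, with $\boldsymbol\mu_t'$ in place of $\boldsymbol\mu$ in the $t$-th term. The next lemma bounds the effect of this substitution uniformly in $T$.

**Lemma 7** (Decoupling)**.** *With $H\triangleq2dN^2$,*
$$|\sqrt U-\sqrt{U'}|\le\sqrt H,\qquad|\sqrt V-\sqrt{V'}|\le\sqrt H.$$

*Proof of Lemma 7.* For $\mathbf z\in\mathcal Z$ and $x\in[-d,d]$, the process $F_t^{\mathbf z}(x)\triangleq\mathbb P_t(\boldsymbol\mu^\top\mathbf z\le x)$ is a martingale in $[0,1]$. Put
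$$h(p,p')\triangleq(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2.$$
This squared Hellinger distance is at most the Kullback–Leibler divergence of Bernoulli$(p)$ from Bernoulli$(p')$. For a martingale, the expected divergence of $F_t$ from $F_{t-1}$ equals the expected decrease in binary entropy. Binary entropy lies in $[0,\ln2]$, so
$$\sum_t\sum_{\mathbf z\in\mathcal Z}\int_{-d}^d\mathbb E\,h\big(F_t^{\mathbf z}(x),F_{t-1}^{\mathbf z}(x)\big)\,dx\le2dN^2\ln2\le H. \tag{11}$$

Both $w_t$ and $\boldsymbol\mu^\top\mathbf z$ lie in $[-d,d]$, and $(w_t,\mathbf z_t)$ is $\mathcal F_t$-measurable. Therefore
$$U=\sum_t\mathbb E\int_{-d}^{w_t}F_t^{\mathbf z_t}(x)\,dx,\qquad U'=\sum_t\mathbb E\int_{-d}^{w_t}F_{t-1}^{\mathbf z_t}(x)\,dx.$$
Thus $\sqrt U$ and $\sqrt{U'}$ are the norms of $\sqrt{F_t^{\mathbf z_t}(x)}$ and $\sqrt{F_{t-1}^{\mathbf z_t}(x)}$ in a common $L^2$ space. By (11), the distance between these functions is at most $\sqrt H$, and the triangle inequality gives the first claim. For the second, integrate $1-F$ over $[w_t,d]$ instead. $\square$

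**Proposition 3** (Regret of the unconstrained run)**.** *There is a constant $C_0$, depending only on $m$, $d$, and $N$, such that the unconstrained run has regret at most*
$$(1+\eta)R^*+C_0\big(\Psi+(1+\eta)\beta T\big).$$

*Proof of Proposition 3.* Fix $\mathbf u\in[0,1]^m$ and put $Y=w_t-\mathbf u^\top\mathbf z_t$. Since the weights lie in $[1/\gamma,\gamma]$, (8) gives
$$\gamma\,\mathbb E_{t-1}Y^+-\gamma^{-1}\mathbb E_{t-1}Y^-\ge\mathbb E_{t-1}[c_t(\mathbf z_t)Y]\ge-\gamma\beta-\mathbf u^\top\boldsymbol\xi_t.$$
Integrate $\mathbf u$ against the law of $\boldsymbol\mu$ given $\mathcal F_{t-1}$, take expectations, and sum over $t$. With $\Xi\triangleq\sum_t\mathbb E[\boldsymbol\mu^\top\boldsymbol\xi_t]$, this yields
$$V'\le\gamma^2U'+\gamma^2\beta T+\gamma\,\Xi.$$
By (8), $\Xi\le\gamma d\beta T$. Hence both $V'$ and $V'-\Xi$ are at most
$$W\triangleq\gamma^2(U'+2d\beta T).$$

For $x\ge0$, we have $(\sqrt x+\sqrt H)^2\le\gamma^2x+H'$, where $H'\triangleq H\gamma^2/(\gamma^2-1)$. Lemma 7 therefore gives $U'\le\gamma^2U+H'$ and
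$$V-\Xi\le V'-\Xi+2\sqrt{HV'}+H\le(\sqrt W+\sqrt H)^2\le\gamma^2W+H'.$$
Substituting, and using $\gamma^6=1+\eta$ and $\gamma^2-1\ge2\theta$, we obtain
$$V-\Xi\le(1+\eta)\Big(U+\frac H\theta+2d\beta T\Big). \tag{12}$$

The definitions give
$$\sum_t\mathbb Ew_t=U-V+\Xi+\mathbb E[\boldsymbol\mu^\top\mathbf D].$$
A skipped period loses at most one unit of value against the reference. The regret is therefore at most $R^*+\mathbb EK-\sum_t\mathbb Ew_t$. By (12) and Lemma 6, this is at most
$$R^*+\eta(R^*+m)+(1+\eta)\Big(\frac H\theta+2d\beta T\Big)+\mathbb E\|\mathbf D\|_1+\mathbb EK.$$
Finally,
$$\frac{1+\eta}\theta\le\frac6{\ln(1+\eta)}+6(1+\eta)\le21\Psi.$$
Lemmas 4 and 5, together with $\max\{1,\eta\}\le\Psi$, bound the remaining terms. $\square$

*Proof of Theorem 3.* Choose $\rho$ so that $\beta T^2\le1$ and $T\beta\ln(1+1/\rho)\le\epsilon$. The second condition gives the required budget. This choice does not depend on $P$.

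By Lemma 2, the probability that the unconstrained run ever sells a closed resource is at most $\beta T$. In the absence of such a sale, $b_{i,t}\ge\bar a_i$ throughout. Indeed, this holds initially, and resource $i$ is then sold only when $b_{i,t}\ge2\bar a_i$. On that event every bundle stays in stock, so `TPP` coincides with the unconstrained run.

Welfare lies in $[0,T]$ in both runs. The expected loss from the complementary event is thus at most $\beta T^2\le1$. Proposition 3 gives (9) with $C=3C_0+1$.

For $\eta=\sqrt{L/R}$, we have
$$\eta\le\eta R=L/\eta\le\Gamma(R,T),\qquad\ln(2+T\eta^2)\le\ln(3LT/R)\le2L.$$
Hence $\eta R^*\le\Gamma(R,T)$ and $\Psi\le3\Gamma(R,T)$, which proves the last claim. $\square$

**Remark 1.** *The requirement that every bundle be initially in stock cannot simply be dropped. In the instance of Theorem 2, let the first block demand a second resource whose inventory is zero. No menu can then distinguish the two scenarios before the third block. Every mechanism has linear regret, although $R^*=0$.*

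## 5 Extensions and Final Remarks

**Unknown and non-stationary demand.** The bound (9) is affine in $R^*$ and uniform in the law. It therefore yields a guarantee for each individual type sequence. Write $\mathrm{Reg}(\pi,\omega)$ for the regret of $\pi$ on a fixed sequence $\omega$, averaged over its own randomness.

**Corollary 1** (Implementation without a prior)**.** *Fix a finite type set $\Theta$, an inventory with $\mathbf a_S\le\mathbf b$ for all $S$, and $\eta,\epsilon>0$. For every possibly randomized type-observing policy $\pi$ on $\Theta^T$, there is a randomized perturbed-price mechanism $\pi'$ with budget $\epsilon$ such that*
$$\mathrm{Reg}(\pi',\omega)\le(1+\eta)\,\mathrm{Reg}(\pi,\omega)+(C+1)\Psi(\eta,T)\qquad\text{for every }\omega\in\Theta^T.$$

*Proof of Corollary 1.* Fix $\rho$ as in the proof of Theorem 3. Each mechanism $\pi'$ with adjustment (6) defines the vector
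$$\big(\mathrm{Reg}(\pi',\omega)-(1+\eta)\mathrm{Reg}(\pi,\omega)\big)_{\omega\in\Theta^T}.$$
Let $\mathcal K$ be the convex hull of these vectors. It is bounded, and each of its points is realized by drawing a mechanism at random before the first period.

For every law $P$, we have $R^*\le\mathbb E_P\,\mathrm{Reg}(\pi,\omega)$. By (9), some point of $\mathcal K$ has $P$-average at most $C\Psi$. The minimax theorem gives a point in the closure of $\mathcal K$ whose coordinates are all at most $C\Psi$. Choose a point of $\mathcal K$ within distance $1\le\Psi$ of it in every coordinate. $\square$

Consequently, suppose that one type-observing policy has regret at most $R\in[1,T]$ throughout a class of laws on $\Theta^T$. Then one perturbed-price mechanism has regret $R+O(\Gamma(R,T))$ throughout that class. A guarantee of order $\log T$ is preserved up to a constant factor, and one that grows faster than $\log T$ is preserved up to a factor $1+o(1)$.

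**The cost of coarseness.** Theorem 2 also has the correct order when $\rho\ge(\ln T)/T$. In a one-resource instance, run `TPP` with $\eta=1$ and $\rho\le1/16$. It is $\rho$-coarse by Lemma 2. It agrees with the unconstrained run until the inventory is exhausted, after which that run makes at most $\beta T$ sales in expectation. Proposition 3 gives regret $2R^*+O(\ln T+\rho T)$. For $\rho>1/16$, the bound $O(\rho T)$ is trivial.

**Future work.** Our constant grows exponentially with $m$ through Lemma 5, and we do not know whether this growth is necessary. The mechanism also requires a fixed point in every period, so an efficient version would be of interest. Finally, Theorem 1 relies on payments being settled when the buyer departs. Payments that depend on later arrivals, in the spirit of Crémer and McLean (1988), need not obey (2). It remains to determine how large such deferred payments must be to restore constant regret.
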